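\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\grad}{\nabla}
\newcommand{\Hess}{\nabla^2}
\newcommand{\dd}{\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A Short Proof of the Continuous-Time Limit of the\\Difference-of-Convex Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
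We give a short, self-contained proof of Niu's theorem that the damped difference-of-convex algorithm converges to a Hessian-Riemannian gradient flow as the relaxation parameter tends to zero. The original proof invokes the inverse function theorem, uniqueness for locally Lipschitz ODEs, and the convergence theorem for Euler's method. Ours invokes none of them. We add to the error a bound on the distance that the flow travels in one step, and cap the sum at one. A step of size \(\eta\) multiplies this quantity by at most \(1+L\eta\), wherever the iterate lies. This single inequality gives uniform convergence, an explicit first-order error bound, and uniqueness, without a Gronwall lemma or a separate argument confining the iterates. The same cap gives a common proof of Kurdyka-Lojasiewicz convergence for the flow and for the damped scheme.
\end{abstract}

\noindent\textbf{Keywords.}
DCA, damped DCA, continuous-time limit, mirror descent, Euler polygon, Kurdyka-Lojasiewicz inequality.

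\medskip
\noindent\textbf{MSC 2020.}
90C26, 34A12, 65L20.

\section{Introduction}
\label{sec:intro}

A difference-of-convex (DC) program asks for a minimizer of
\[
f(x)=g(x)-h(x),\qquad x\in\R^n,
\]
with \(g\) and \(h\) convex. For smooth data, the DC algorithm (DCA) of Pham Dinh and Le Thi \cite{PhamLeThi1997} passes from \(x_k\) to a solution of \(\grad g(x_{k+1})=\grad h(x_k)\). Niu \cite{Niu2026} considered the damped iteration
\begin{equation}
\label{eq:damped}
\grad g(x_{k+1})=(1-\eta)\grad g(x_k)+\eta\grad h(x_k),\qquad \eta\in(0,1].
\end{equation}
The main theorem of that paper \cite[Theorem~2.2]{Niu2026} identifies the limit as \(\eta\downarrow0\) with the flow
\begin{equation}
\label{eq:flow}
\Hess g(x(t))\,\dot x(t)=-\grad f(x(t)),\qquad x(0)=x_0.
\end{equation}
Our purpose is to simplify its proof.

Both objects have a history outside DC programming. The right-hand side of \eqref{eq:damped} equals \(\grad g(x_k)-\eta\grad f(x_k)\), so the scheme is mirror descent \cite{NemirovskyYudin1983} with potential \(g\). A related Bregman description of DCA appears in \cite{FaustFawziSaunderson2023}. Flows of the form \eqref{eq:flow} are studied in \cite{AlvarezBolteBrahic2004}, and their relation to mirror descent is discussed in \cite{GunasekarWoodworthSrebro2021}. As in this literature and in \cite{Niu2026}, we use the coordinate \(y=\grad g(x)\), in which \eqref{eq:damped} is an Euler scheme.

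After this change of variable, the proof in \cite{Niu2026} cites the convergence theorem for Euler's method with a locally Lipschitz field, and that citation contains the work. In the usual proof of the cited theorem, one bounds the local truncation error, solves an inhomogeneous recursion for the errors at the nodes, and then treats the times between nodes. Alternatively, one bounds the defect of the Euler polygon and applies a Gronwall inequality; see \cite[Sections~I.7 and~I.10]{HairerNorsettWanner1993} and \cite{Karcher}. Either route must break a circle: the error estimate uses a Lipschitz constant that is valid only near the solution, while the iterates are known to be near the solution only through the error estimate. This calls for a further argument, such as a cutoff of the field, an exit time, or an induction that carries the confinement along with the estimate.

We avoid these stages by estimating a different quantity. If \(y\) is the exact solution, \(M\) its maximal speed, and \(y^\eta\) the polygon, we use
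\[
u(t)=\min\bigl\{1,\ \norm{y^\eta(t)-y(t)}+M\eta\bigr\}.
\]
Below the cap, the value of \(u\) at a node bounds the distance from the iterate to the whole next arc of the solution, so consistency and stability become one estimate. At the cap, \(u\) cannot increase. The one-step inequality for \(u\) therefore holds with no assumption on the iterate, and the circle never arises.

Several ingredients are classical. Multiplying factors \(1+L\eta\) along a polygon, and obtaining uniqueness from polygons, belong to Cauchy's method \cite[Section~I.7]{HairerNorsettWanner1993}. Adding a constant is the standard way to make an affine recursion homogeneous, and truncated distances are common in probability. The contribution here is to combine the shift and the cap so that a single inequality proves the theorem.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove \cite[Theorem~2.2]{Niu2026} under its original hypotheses, using only elementary calculus and convexity. The proof also supplies an explicit \(O(\eta)\) error bound.
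\item With a second capped quantity, we prove the two Kurdyka-Lojasiewicz (KL) theorems \cite[Theorems~3.4 and~3.5]{Niu2026} together. The argument needs only \(C^2\) data and the KL inequality at one cluster point, and it includes \(\eta=1\).
\item We observe that the error bound persists for nonsmooth \(g\) and variable relaxation parameters.
\end{enumerate}

Section~\ref{sec:dual} contains the entire proof of the main theorem. Sections~\ref{sec:analysis} and~\ref{sec:nonsmooth} are supplements on long-time behavior and on nonsmooth data. The rate estimates of \cite[Sections~3.4 and~3.5]{Niu2026} are not revisited.

\section{Dual-Coordinate Proof of the Continuous-Time Limit}
\label{sec:dual}

In this section and the next, the assumptions are those of \cite{Niu2026}:
\[
g,h\in C^2(\R^n)\text{ are convex},\qquad G(x):=\Hess g(x)\succeq\mu I\quad\text{for all }x,\qquad \mu>0.
\]
A solution of an ODE is a differentiable curve satisfying the equation at every time, with one-sided derivatives at endpoints. All our vector fields are continuous, so solutions are \(C^1\).

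\subsection{The scheme and the flow in dual coordinates}

\begin{lemma}
\label{lem:dual}
The map \(\grad g\) has a \(\mu^{-1}\)-Lipschitz inverse \(P:\R^n\to\R^n\), and the field
\[
F(y):=\grad h(P(y))-y=-\grad f(P(y))
\]
is Lipschitz on bounded sets. A curve \(x\) solves \eqref{eq:flow} if and only if \(y=\grad g\circ x\) solves
\begin{equation}
\label{eq:dual}
\dot y=F(y),\qquad y(0)=\grad g(x_0).
\end{equation}
\end{lemma}

\begin{proof}
For every \(y\), the strongly convex function \(g-\ip{y}{\cdot}\) has a minimizer, so \(\grad g\) is onto. Strong convexity also gives \(\norm{\grad g(x)-\grad g(x')}\ge\mu\norm{x-x'}\). This proves the claim on \(P\). The claim on \(F\) follows because \(\Hess h\) is bounded on balls.

If \(x\) solves \eqref{eq:flow}, the chain rule gives \eqref{eq:dual}. Conversely, let \(y\) solve \eqref{eq:dual} and put \(x=P\circ y\). Then \(x(t+\delta)-x(t)=O(|\delta|)\), so differentiability of \(\grad g\) at \(x(t)\) gives
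\[
y(t+\delta)-y(t)=G(x(t))\bigl(x(t+\delta)-x(t)\bigr)+o(|\delta|).
\]
Multiplying by \(\delta^{-1}G(x(t))^{-1}\) and letting \(\delta\to0\) shows that \(\dot x(t)\) exists and satisfies \eqref{eq:flow}.
\end{proof}

With \(y_k:=\grad g(x_k)\), the iteration \eqref{eq:damped} reads \(y_{k+1}=y_k+\eta F(y_k)\). Its dual and primal interpolants are
\[
y^\eta(t):=y_k+(t-k\eta)F(y_k)\quad\text{for }t\in[k\eta,(k+1)\eta],
\qquad x^\eta:=P\circ y^\eta.
\]

\subsection{The vanishing-step limit}

\begin{theorem}
\label{thm:limit}
Let \(S>0\), and let \(y\) be a solution of \eqref{eq:dual} on \([0,S]\). Then \(x:=P\circ y\) is the unique solution of \eqref{eq:flow} on \([0,S]\), and \(y^\eta\to y\) and \(x^\eta\to x\) uniformly on \([0,S]\) as \(\eta\downarrow0\).

More precisely, let \(M:=\max_{[0,S]}\norm{\dot y}\), and let \(L\) be a Lipschitz constant of \(F\) on the closed ball \(B\) with center \(0\) and radius \(1+\max_{[0,S]}\norm{y}\). If \(M\eta e^{LS}<1\), then
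\begin{equation}
\label{eq:error}
\mu\norm{x^\eta(t)-x(t)}\le\norm{y^\eta(t)-y(t)}\le M\eta\,(e^{Lt}-1),\qquad t\in[0,S].
\end{equation}
\end{theorem}

\begin{proof}
Put \(u(t):=\min\{1,\ \norm{y^\eta(t)-y(t)}+M\eta\}\). We claim that
\begin{equation}
\label{eq:step}
u(t)\le\bigl(1+L(t-a)\bigr)\,u(a)
\qquad\text{whenever } a=k\eta\le t\le\min\{a+\eta,S\}.
\end{equation}
If \(u(a)=1\), this holds because \(u\le1\). Otherwise, for every \(s\in[a,t]\),
\[
\norm{y_k-y(s)}\le\norm{y_k-y(a)}+M\eta=u(a)<1.
\]
Thus \(y_k\) and \(y(s)\) lie in \(B\), and the derivative \(F(y_k)-F(y(s))\) of \(y^\eta-y\) has norm at most \(Lu(a)\). Integration over \([a,t]\) gives \eqref{eq:step}.

Multiplying the inequalities \eqref{eq:step} over successive steps and using \(1+z\le e^z\), we get \(u(t)\le e^{Lt}u(0)\le M\eta e^{Lt}\). If \(M\eta e^{LS}<1\), the minimum defining \(u(t)\) is therefore its second entry, which is the right inequality in \eqref{eq:error}. The left one is the Lipschitz bound on \(P\). Uniform convergence follows.

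The polygons \(y^\eta\) depend only on \(x_0\) and \(\eta\), and we have shown that they converge to any solution of \eqref{eq:dual} on \([0,S]\). So there is only one such solution, and by Lemma~\ref{lem:dual}, \(x\) is the unique solution of \eqref{eq:flow}.
\end{proof}

Theorem~\ref{thm:limit} contains all of \cite[Theorem~2.2]{Niu2026}. That statement assumes that the solution \(y\) remains in a compact set on \([0,S]\), which is true of every solution defined on that interval. Neither statement can dispense with existence up to time \(S\): for \(g=x^2/2\) and \(h=x^2/2+x^4/4\), the dual equation is \(\dot y=y^3\). The order in \eqref{eq:error} is optimal. Indeed, for \(g=x^2/2\), \(h=x^2\), \(x_0=1\), and \(\eta=1/N\), the error at \(t=1\) is \(e-(1+1/N)^N\sim e\eta/2\).

\section{Lyapunov Analysis with a Capped Distance}
\label{sec:analysis}

Long-time convergence presents a similar circle. The KL inequality holds only near a cluster point, and it is also what keeps the trajectory near that point. In \cite{Niu2026} this is handled by uniformization of the KL inequality for the flow, and by an abstract convergence theorem from \cite{AttouchBolteSvaiter2013} for the scheme. A cap replaces both tools.

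In this section, a \emph{trajectory} is either a solution \(x(t)\), \(t\ge0\), of \eqref{eq:flow}, or a sequence \(x(k):=x_k\), \(k=0,1,\dots\), generated by \eqref{eq:damped} with a fixed \(\eta\in(0,1]\). Cluster points are limits along times tending to infinity.

\subsection{Descent along the flow and the scheme}

We first verify descent conditions of the type used by Absil, Mahony, and Andrews \cite{AbsilMahonyAndrews2005}.

\begin{lemma}
\label{lem:descent}
For every bounded trajectory there is \(c>0\) such that, for the flow and the scheme respectively,
\begin{align}
-\frac{\dd}{\dd t}f(x(t))&\ge\mu\norm{\dot x(t)}^2\ge c\norm{\grad f(x(t))}\norm{\dot x(t)},
\label{eq:descent-flow}\\
f(x_k)-f(x_{k+1})&\ge\frac{\mu}{2}\norm{x_{k+1}-x_k}^2\ge c\norm{\grad f(x_k)}\norm{x_{k+1}-x_k}.
\label{eq:descent-scheme}
\end{align}
\end{lemma}

\begin{proof}
Let \(\Lambda\) bound \(\norm{G}\) on a ball containing the trajectory. Along the flow, \(-\frac{\dd}{\dd t}f(x)=\dot x^\top G(x)\dot x\) and \(\norm{\grad f(x)}\le\Lambda\norm{\dot x}\), so we may take \(c=\mu/\Lambda\).

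For the scheme, put \(d=x_{k+1}-x_k\). Strong convexity of \(g\) at \(x_{k+1}\) and convexity of \(h\) at \(x_k\) give
\[
f(x_k)-f(x_{k+1})-\frac\mu2\norm{d}^2
\ge\ip{\grad h(x_k)-y_{k+1}}{d}
=\frac{1-\eta}{\eta}\ip{y_{k+1}-y_k}{d}\ge0.
\]
Since \(\eta\norm{\grad f(x_k)}=\norm{y_{k+1}-y_k}\le\Lambda\norm{d}\), we may take \(c=\mu\eta/(2\Lambda)\).
\end{proof}

\subsection{KL convergence and asymptotic criticality}

\begin{definition}
\label{def:kl}
The function \(f\) has the \emph{KL property} at a point \(x^\star\), not assumed critical, if there are \(r,\varepsilon>0\) and a continuous concave function \(\varphi\) on \([0,\varepsilon)\), of class \(C^1\) on \((0,\varepsilon)\), with \(\varphi(0)=0\) and \(\varphi'>0\), such that
\begin{equation}
\label{eq:kl}
\varphi'\bigl(f(x)-f(x^\star)\bigr)\norm{\grad f(x)}\ge1
\end{equation}
whenever \(\norm{x-x^\star}<r\) and \(0<f(x)-f(x^\star)<\varepsilon\).
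\end{definition}

The length estimate in the next proof is the classical one of Lojasiewicz and Kurdyka \cite{Kurdyka1998}, with its discrete form as in \cite{AbsilMahonyAndrews2005}. A sum of the distance and the desingularized gap also appears in the confinement argument of \cite{AttouchBolteSvaiter2013}. Capping this sum makes it monotone wherever the trajectory goes.

\begin{theorem}
\label{thm:kl}
Suppose that \(f\) has the KL property at one cluster point \(x^\star\) of a bounded trajectory. Then the trajectory has finite length and converges to \(x^\star\), and \(\grad f(x^\star)=0\).
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:descent}, the gap \(V(t):=f(x(t))-f(x^\star)\) is nonincreasing, and it tends to \(0\) because \(x^\star\) is a cluster point. If \(V\) reaches \(0\), the same lemma shows that the trajectory is constant from then on, so it has finite length and limit \(x^\star\). Otherwise, after discarding an initial piece, we have \(0<V<\varepsilon\) throughout. Put \(\Phi:=\varphi(V)/c\), so that \(\Phi\downarrow0\). At every time when the trajectory is at distance less than \(r\) from \(x^\star\), inequality \eqref{eq:kl} and Lemma~\ref{lem:descent} give
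\begin{equation}
\label{eq:length}
\norm{\dot x(t)}\le-\dot\Phi(t),\qquad\text{respectively}\qquad
\norm{x_{k+1}-x_k}\le\Phi(k)-\Phi(k+1).
\end{equation}
The second inequality uses the concavity of \(\varphi\).

We claim that
\[
w(t):=\min\bigl\{r,\ \norm{x(t)-x^\star}+\Phi(t)\bigr\}
\]
is nonincreasing. For the scheme, \(w(k+1)\le w(k)\) is trivial if \(w(k)=r\), and otherwise follows from \eqref{eq:length} and the triangle inequality. For the flow, \eqref{eq:length} shows that \(w\) is nonincreasing on every interval where \(w<r\). Being continuous, it cannot return to \(r\) from below, and the claim follows.

Since \(x^\star\) is a cluster point, \(\liminf w=0\), and hence \(w\to0\). Thus the trajectory converges to \(x^\star\), and \eqref{eq:length} holds at all large times. Integrating or summing it gives finite length.

In either case, the dual velocity, namely \(\dot y(t)\) or \((y_{k+1}-y_k)/\eta\), tends to \(-\grad f(x^\star)\). This limit is zero because the dual trajectory is bounded.
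\end{proof}

The proof did not use asymptotic criticality, which now follows from it.

\begin{proposition}
\label{prop:critical}
With no KL hypothesis, every cluster point of a bounded trajectory is critical, and \(\grad f\to0\) along the trajectory.
\end{proposition}

\begin{proof}
Near a cluster point with \(\grad f(x^\star)\ne0\), inequality \eqref{eq:kl} holds with \(\varphi(s)=2s/\norm{\grad f(x^\star)}\). Theorem~\ref{thm:kl} then gives \(\grad f(x^\star)=0\), a contradiction. The second assertion follows by compactness.
\end{proof}

\section{Variable Relaxation and Nonsmooth Extensions}
\label{sec:nonsmooth}

The proof of \eqref{eq:error} never differentiates \(g\) and never compares two step sizes. It therefore allows, for instance, a convex constraint to be included in \(g\).

\begin{proposition}
\label{prop:nonsmooth}
Let \(g:\R^n\to\R\cup\{+\infty\}\) be proper, lower semicontinuous, and \(\mu\)-strongly convex, and let \(h\) have a gradient that is Lipschitz on bounded sets. Let \(P(y)\) be the minimizer of \(g-\ip{y}{\cdot}\), and put \(F(y)=\grad h(P(y))-y\). Given \(y_0\in\R^n\) and parameters \(\eta_k\in(0,\eta]\) with infinite sum, let \(y^\eta\) interpolate the iterates \(y_{k+1}=y_k+\eta_kF(y_k)\) affinely at the times \(t_k=\sum_{j<k}\eta_j\). If \(y\) solves \(\dot y=F(y)\), \(y(0)=y_0\), on \([0,S]\), and \(M\eta e^{LS}<1\) with \(M,L\) as in Theorem~\ref{thm:limit}, then \eqref{eq:error} holds with \(x=P\circ y\) and \(x^\eta=P\circ y^\eta\).
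\end{proposition}

\begin{proof}
We have \(y\in\partial g(P(y))\), and \(\partial g\) is \(\mu\)-strongly monotone. Hence \(P\) is \(\mu^{-1}\)-Lipschitz and \(F\) is Lipschitz on bounded sets. The proof of \eqref{eq:step} now applies with \(a=t_k\le t\le\min\{t_{k+1},S\}\), and \eqref{eq:error} follows as before.
\end{proof}

The Lipschitz assumption on \(\grad h\) cannot simply be dropped.

\begin{example}
On \(\R\), take \(g(x)=x^2/2\) and the convex \(C^1\) function \(h(x)=\frac23|x|^{3/2}\). For \(y\ge0\), the dual equation is \(\dot y=\sqrt y-y\). Both \(y\equiv0\) and \(y(t)=(1-e^{-t/2})^2\) solve it with \(y(0)=0\), whereas the damped iterates remain at \(0\).
\end{example}

\section{Conclusion}
\label{sec:conclusion}

After the change to dual coordinates, the continuous-time limit of damped DCA follows from the one-step inequality \eqref{eq:step}. The shift absorbs the discretization error, the cap removes the need to confine the iterates, and uniqueness results from convergence. In the long-time analysis, the same cap lets the KL inequality at a single cluster point control the whole trajectory, in continuous and discrete time alike.

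\end{document}
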